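# A LOWER BOUND ON THE COST OF HIGH ACCURACY IN KERNEL-BASED PRIMAL-DUAL INTERIOR-POINT ALGORITHMS, ATTAINED BY THE LI–QIAN KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration bounds of Li and Qian for their integral-type kernel function contain the factor $\log(n/\epsilon)$. We ask how far this factor can be reduced when barrier updates and positive step sizes are chosen freely, provided that the barrier function never exceeds its value just after the last update. For every eligible kernel function and every threshold $\tau$, we construct a problem with $n$ variables that needs at least $\min\{n,\log_3\log(n/\epsilon)-C\}$ inner iterations, where $C$ is independent of $\epsilon$. For the Li–Qian kernel and $\tau\ge1$, the optimal count on this problem is exactly $n$ when $\epsilon$ is small. With the same kernel and threshold, one deep update and suitable step sizes in $(0,1)$ solve every problem that has the all-one starting point in a number of inner iterations bounded independently of $\epsilon$. For the kernels from which the Li–Qian kernel was derived, step sizes in $(0,1]$ cannot do this on any problem.

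## 1. Introduction

Since the work of Karmarkar [6], the complexity of interior-point algorithms has usually been stated as a function of $n$ times $\log(n/\epsilon)$. Peng, Roos and Terlaky [12] reduced the first factor to $\sqrt n\log n$ for large-update methods. Bai, El Ghami and Roos [3] then gave a uniform analysis for eligible kernel functions. The integral-type kernels

$$\psi_\rho(t)=\frac{t^2-1}{2}-\int_1^t e^{\rho(1/\xi-1)}\,d\xi,\qquad \rho\ge1, \tag{1}$$

appear in [3] for $\rho=1$ and in [4] for general $\rho$. Li and Qian [7] inserted a factor that changes sign:

$$\psi_{LQ}(t)=\frac{t^2-1}{2}-\int_1^t(2-\xi)e^{1/\xi-1}\,d\xi . \tag{2}$$

Their bounds are $O(\sqrt n\log^2n\log\frac n\epsilon)$ for large updates and $O(\sqrt n\log\frac n\epsilon)$ for small updates, the same as for $\psi_1$.

The dependence on $\epsilon$ has been improved for other algorithms. Ye, Güler, Tapia and Zhang [18] proved quadratic convergence of a predictor-corrector method. Monteiro and Tsuchiya [10] gave a global bound for it in which the accuracy enters through a double logarithm. The published bounds independent of $\epsilon$ that we know of use an additional kind of step, such as a projection or rounding [5, 17] or a layered least squares step [2, 16].

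On the side of lower bounds, Todd and Ye [15] showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Allamigeon et al. [1] proved an exponential bound for methods that stay in a wide neighborhood of the central path. After a deep barrier update, the iterates of a kernel-based algorithm need not stay in any such fixed neighborhood.

We keep the search directions and the stopping tests of [7], and we leave the updates and the step sizes free. Steps must be *admissible*: the barrier function may not exceed its value just after the last update. Starting from the all-one point, we prove the following.

- For every eligible kernel and every threshold, there is a problem on which all such choices need at least $\min\{n,\log_3\log(n/\epsilon)-C\}$ inner iterations, with $C$ independent of $\epsilon$ (Theorem 4.2).
- For $\psi_{LQ}$ and $\tau\ge1$, the number $n$ is exact. Near the optimum of a nondegenerate problem, an arbitrarily deep update can be completed in $n$ inner iterations (Theorem 4.3 and Corollary 4.4).
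- For $\psi_{LQ}$ and $\tau\ge1$, every problem, degenerate or not, can be solved to any accuracy in $O(n^2\log\kappa+n\log^2\kappa)$ inner iterations. Here $\kappa$ is a condition number that does not depend on $\epsilon$ (Theorem 4.6).
- For the kernels (1) with step sizes at most 1, every problem needs at least $\log_2\log(n/\epsilon)-C$ inner iterations, with $C$ independent of $\epsilon$ (Theorem 4.7).

Our upper bounds use step sizes in $(0,1)$, the range prescribed in [7]. Within this range the factor $2-\xi$ therefore gives a real advantage, which the bounds in [7] do not show. All counts refer to exact arithmetic.

The hard problem is modeled on the tridiagonal examples for first-order methods [11], where each step reaches only one new coordinate. The upper bounds use the fact that Newton-type directions near a face are almost parallel to it, a behavior studied by Megiddo and Shub [8].

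Section 2 describes the algorithm. Section 3 collects the required properties of kernel functions. Section 4 proves the lower and upper bounds, and Section 5 concludes.

## 2. Primal-dual interior-point algorithm

### 2.1. The central path

Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $n\ge2$. The problems are

$$(LP)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (LD)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Operations on vectors are componentwise, $\mathbf 1$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. We write $r_S$ for the vector $r$ with its entries outside $S$ replaced by zero.

As in [7], we assume throughout that $x=s=\mathbf 1$ is feasible. The feasible pairs with $xs=\mu\mathbf 1$, $\mu>0$, form the central path. The duality gap of a feasible pair is $x^Ts$.

### 2.2. The search directions

For a strictly feasible pair, a number $\mu>0$ and a kernel function $\psi$, put

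$$w=\frac{xs}{\mu},\qquad v=\sqrt w,\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i).$$

The search direction is the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{3}$$

In particular $\Delta x^T\Delta s=0$. A superscript $+$ marks a value after a step of size $\alpha$.

### 2.3. Generic algorithm

The input consists of a threshold $\tau>0$ and an accuracy $0<\epsilon\le1$.

```
x := 1; s := 1; μ := 1
while nμ ≥ ε do                                (outer iteration)
    choose θ in (0,1); μ := (1 − θ)μ
    while Ψ(v) > τ do                          (inner iteration)
        solve (3); choose α > 0 keeping x and s positive
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

**Figure 1.** The algorithm with free updates and step sizes

A *run* is a terminating execution of Figure 1. Its choices may depend on the whole problem and on $\epsilon$. A run is *admissible* if, within each outer iteration, $\Psi(v)$ never exceeds its value just after the update of $\mu$. Every descent rule gives admissible runs, including the default step and exact line search.

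Theorem 4.6 and the upper bounds in Corollary 4.4 use a single outer iteration. They therefore also apply when $\theta$ is a fixed input, chosen in terms of $\epsilon$.

## 3. Kernel functions and their properties

### 3.1. Eligible kernel functions

**Definition 3.1** ([7]). A *kernel function* is a function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. It is *eligible* if it is three times differentiable and

$$\begin{aligned}&t\psi''+\psi'>0\quad(t<1), &&t\psi''-\psi'>0\quad(t>1),\\ &\psi'''<0\quad(t>0), &&2(\psi'')^2-\psi'\psi'''>0\quad(t<1).\end{aligned}$$

The kernel $\psi_{LQ}$ is eligible [7]. So is the logarithmic kernel, for which (3) is the classical Newton system.

**Lemma 3.2.** *If $\psi$ is eligible, then $a=\lim_{t\to\infty}\psi''(t)$ exists and is positive. For $t\ge1$,*

$$a(t-1)\le\psi'(t)\le at,\qquad \tfrac a2(t-1)^2\le\psi(t)\le\tfrac a2t^2 .$$

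*Proof.* The function $\psi''$ decreases to a limit $a\ge0$, so $\psi'(t)\ge a(t-1)$. By the second condition, $\psi'(t)/t$ increases for $t>1$, and its limit is $a$. Hence $0<\psi'(t)/t\le a$ for $t>1$. Integration gives the bounds on $\psi$. □

Given $\psi$ and $\tau$, we fix a number $\Gamma\ge2$ such that

$$\psi(t)\le\tau\ \Longrightarrow\ \Gamma^{-1}\le t^2\le\Gamma. \tag{4}$$

Consider the outer iterations of a run that contain at least one inner iteration. Denote their barrier parameters by $\mu_1>\dots>\mu_J$ and their numbers of inner iterations by $K_1,\dots,K_J$. Put $\mu_0=1$ and $N=\sum_jK_j$.

**Lemma 3.3.** *The $j$-th of these outer iterations starts at a point with $\mu_{j-1}/\Gamma\le x_is_i\le\Gamma\mu_{j-1}$ for all $i$. Moreover, $\mu_J<\Gamma^2\epsilon/n$.*

*Proof.* The starting point satisfies $\Psi\le\tau$ for the parameter $\mu_{j-1}$. The last point of the run satisfies $\Psi\le\tau$ both for $\mu_J$ and for some $\mu<\epsilon/n$. Apply (4). □

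### 3.2. Properties of the Li–Qian kernel

In this subsection $\psi=\psi_{LQ}$. Then $\psi'(t)=t-(2-t)e^{1/t-1}$ and $a=1+1/e$.

The inequality $e^{z-1}\ge z^2/2$ for $z\ge1$ gives $\psi(t)\ge\frac1{2t}-1$ for $t\le1$. Together with Lemma 3.2, this shows that $\Gamma=(2\tau+2)^2$ satisfies (4).

For a scalar $w>0$ define

$$h(w)=\sqrt w\,\psi'(\sqrt w),\qquad g(w)=w-h(w)/a .$$

**Lemma 3.4.**

(a) *If $w\ge3/4$, then $h(w)=\bar h\,(w-1)$ for some $\bar h\in[1.3,2]$, and $\psi(\sqrt w)\le\frac23(w-1)^2$.*

(b) *We have $g(w)\ge0.89$ for all $w>0$. Also $g(w)\le\sqrt w$ for $w\ge1$, and $g(w)\le9/8$ for $3/4\le w\le1$.*

*Proof.* With $z=1/\sqrt w$ we have

$$h'(w)=1+e^{z-1}\left(1-\tfrac32z+z^2\right).$$

The derivative of this expression in $z$ is $e^{z-1}(z+1)(z-\frac12)$. Its minimum is therefore $1+\frac12e^{-1/2}>1.3$. Its values at $z=0$ and $z=2/\sqrt3$ are below 2. Since $h(1)=0$ and $\psi(\sqrt w)=\int_1^w\frac{h(\xi)}{2\xi}\,d\xi$, part (a) follows.

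For (b), expand the exponential:

$$(e+1)g(w)=\frac{1+(2z-1)e^z}{z^2}=\sum_{k\ge1}\frac{2k-1}{k!}z^{k-2}\ge\frac1z+\frac32+\frac{5z}6\ge3.32 .$$

This gives $g\ge0.89$. The two upper bounds follow from Lemma 3.2 and from (a), respectively. □

For each $i$, call one of $x_i,s_i$ by the name $p_i$ and the other by the name $q_i$. Put $u_i=\alpha\Delta p_i/p_i$. By (3), for every $\alpha$,

$$w_i^+=(1+u_i)\big((1-u_i)w_i-\alpha h(w_i)\big). \tag{5}$$

If $w_i\ge3/4$, this can be written as

$$w_i^+-1=\big(1-\alpha(1+u_i)\bar h_i\big)(w_i-1)-u_i^2w_i,\qquad \bar h_i\in[1.3,2]. \tag{6}$$

A step is strictly feasible if all the products $w_i^+$ stay positive along it.

**Lemma 3.5.** *A strictly feasible step with $0<\alpha\le1$ from a point with $w\ge\frac34\mathbf 1$ satisfies $w_i^+\le\max\{w_i,2\}$. Suppose that an outer iteration starts with $w=w^0\ge2\cdot\mathbf 1$, uses only such steps, and keeps $w\ge\frac34\mathbf 1$. Then $w\le w^0$ throughout, and $\Psi$ never exceeds its initial value.*

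*Proof.* If $w_i\ge1$, then (5) gives $w_i^+\le w_i$. Otherwise $|h(w_i)|\le\frac12$, and maximizing (5) over $u_i$ gives

$$w_i^+\le w_i+|h(w_i)|+\frac{h(w_i)^2}{4w_i}<2 .$$

Hence $w\le w^0$. For $\frac34\le w_i\le1$ we have $\psi(v_i)\le\frac1{24}<\psi(\sqrt2)$. So no term of $\Psi$ exceeds its initial value. □

## 4. Analysis of the algorithm

### 4.1. The lower bound

Let $\psi$ be any eligible kernel, and put

$$\delta=(100n\Gamma)^{-2}.$$

Let $M$ be the skew-symmetric $n\times n$ matrix whose only nonzero entries are $M_{i+1,i}=\delta^i$ and $M_{i,i+1}=-\delta^i$. Put $p^*=\mathbf 1-M\mathbf 1$, so that $|p_i^*-1|\le\delta$. With the convention $x_{n+1}=0$, define

$$(P_n)\qquad\min\Big\{\sum_{i\text{ odd}}p_i^*x_i:\ \ x_i-\delta^{i-1}x_{i-1}+\delta^ix_{i+1}=p_i^*\ \ (i\text{ even}),\ \ x\ge0\Big\}.$$

Set $(p_i,q_i)=(x_i,s_i)$ for even $i$ and $(p_i,q_i)=(s_i,x_i)$ for odd $i$. The dual equations give $y_i=-s_i$ for even $i$. After eliminating $y$, the primal and dual equations and the gap become

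$$p=p^*+Mq,\qquad x^Ts=(p^*)^Tq. \tag{7}$$

Thus $x=s=\mathbf 1$ is feasible, and $(p,q)=(p^*,0)$ is the only optimal pair.

**Lemma 4.1.** *Consider an outer iteration of an admissible run on $(P_n)$, with barrier parameter $\mu$. Suppose that it starts at a point with $\bar\mu/\Gamma\le x_is_i\le\Gamma\bar\mu$ for all $i$, where $\bar\mu\le1$. If it ends after $K$ inner iterations, with $1\le K\le n-1$, then*

$$\mu>(\delta^4\bar\mu)^{3\cdot2^{K-1}}.$$

*Proof.* Assume the opposite inequality. We show that the last coordinate is still far from its target after $K$ steps.

**Step 1. Bounds on the iterates.** Since $\mu\le\bar\mu/\Gamma$, the vector $v^0$ just after the update satisfies $v^0\ge\mathbf 1$. Admissibility and Lemma 3.2 give $\sum_i\max\{v_i-1,0\}^2\le\|v^0\|^2$ at every iterate. Hence $\|v\|\le2\|v^0\|$ and $x^Ts\le4n\Gamma$. By (7),

$$\sum_iq_i\le5n\Gamma,\qquad |p_i-1|\le6n\Gamma\delta\le0.01. \tag{8}$$

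For one step, put

$$\lambda=1-a\alpha,\qquad \omega_i=1-\frac{\psi'(v_i)}{av_i},\qquad d=q-q^+,\qquad d_0=d_{n+1}=0 .$$

Equations (3) and (7) give

$$\frac{q_i^+}{q_i}=\lambda+(1-\lambda)\omega_i+\frac{\delta^{i-1}d_{i-1}-\delta^id_{i+1}}{p_i}. \tag{9}$$

The last term equals $(p_i-p_i^+)/p_i$, so its absolute value is at most $0.03$.

**Step 2. The induction hypothesis.** For $1\le k\le K+1$ we claim that, after $k-1$ steps, there is a number $U_k\le2\Gamma$ with

$$q_i\ge U_k\ \ (i\ge k),\qquad q_i\le R_kU_k\ \ (i\ge k+1),\qquad \delta^{k+2}U_k\ge(\delta^4\bar\mu)^{2^{k-1}}. \tag{10}$$

Here $R_k=2\Gamma^2(1+1/n)^{k-1}\le6\Gamma^2$. For $k=1$, take $U_1=\min_iq_i$ and use (8).

Assume (10) for some $k\le K$, and consider step $k$. Note that $k+1\le n$. Put $\sigma=\delta^kU_k\le1$. The assumption on $\mu$ and (10) give

$$\mu\le(\delta\sigma)^3 .$$

Call an index $i$ *large* if $q_i\ge\sigma$. All indices $i\ge k$ are large. A large index has $v_i^2\ge0.99\sigma/\mu\ge(\delta\sigma)^{-2}$. Lemma 3.2 and (9) therefore give

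$$0\le\omega_i\le\delta\sigma,\qquad |d_i|\le q_i\qquad(i\text{ large}). \tag{11}$$

**Step 3. The step cannot be too long.** We prove that $\lambda\ge\sigma/4$. Suppose not. Every large index then has

$$\lambda+(1-\lambda)\omega_i=\omega_i+\lambda(1-\omega_i)\le0.26\sigma .$$

From (9) and $q_i^+>0$ we obtain

$$d_i\ge q_i/2,\qquad \delta^id_{i+1}<0.3\sigma+\delta^{i-1}d_{i-1}\qquad(i\text{ large}). \tag{12}$$

Let $j\le k$ be the least index such that $j,\dots,k$ are all large. Either $j=1$, or $d_{j-1}<q_{j-1}<\sigma$. In both cases $\delta^{j-1}d_{j-1}\le\delta\sigma$, so $\delta^jd_{j+1}<0.4\sigma$.

Since $\delta^{i-1}d_{i-1}=\delta\cdot\delta^{i-2}d_{i-1}$, repeated use of (12) gives

$$\delta^id_{i+1}<0.4\sigma\qquad\text{for } i=j,\ j+2,\ j+4,\dots,\quad i\le k .$$

One of these indices $i$ equals $k-1$ or $k$. For that index, (10) and (12) give $\delta^id_{i+1}\ge\delta^kU_k/2=\sigma/2$. This is a contradiction.

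**Step 4. The remaining coordinates shrink by almost the same factor.** We now have $\sigma/4\le\lambda<1$. For $i\ge k+2$, relations (9)–(11) give

$$\Big|\frac{q_i^+}{q_i}-\lambda\Big|\le\delta\sigma+\frac{12\Gamma^2\delta^{k+1}U_k}{0.99}\le56\Gamma^2\delta\lambda\le\frac{\lambda}{8n}.$$

For $i=k+1$ the same estimate covers every error term except $\delta^kd_k/p_{k+1}$. If $\lambda\le\frac12$, then $d_k>0$ by (9), so this term is positive. If $\lambda>\frac12$, then by (8) it is at least $-6n\Gamma\delta\ge-\lambda/(8n)$. In both cases $q_{k+1}^+/q_{k+1}\ge\lambda(1-\frac1{4n})$.

Put $U_{k+1}=\lambda(1-\frac1{4n})U_k$. The first two parts of (10) follow for $k+1$. Also

$$U_k\ge U_{k+1}\ge\delta^{k+1}U_k^2 .$$

Hence $\delta^{k+3}U_{k+1}\ge(\delta^{k+2}U_k)^2$, which completes the induction.

**Step 5. The inner loop has not ended.** After step $K$,

$$w_n\ge\frac{U_{K+1}}{2\mu}\ge\frac{\delta^{K+1}U_K^2}{2(\delta^{K+1}U_K)^3}\ge\frac1{4\Gamma\delta^4}>\Gamma .$$

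By (4) we have $\Psi(v)>\tau$, contrary to the hypothesis. □

**Theorem 4.2.** *Let $\psi$ be eligible, let $\tau>0$, and let $\Gamma$ satisfy (4). Every admissible run on $(P_n)$ has*

$$N\ge\min\Big\{n,\ \log_3\frac{\log(n/\epsilon)}{12\log(100n\Gamma)}\Big\}$$

*inner iterations.*

*Proof.* Assume $N<n$, and put $\ell_j=\log\frac1{\delta^6\mu_j}$ and $r_j=3\cdot2^{K_j-1}$. Then $3\le r_j\le3^{K_j}$. Lemmas 3.3 and 4.1 give

$$\ell_j<(6+4r_j)\log\frac1\delta+r_j\log\frac1{\mu_{j-1}}\le r_j\ell_{j-1}.$$

Using Lemma 3.3 once more,

$$\log\frac n\epsilon<\ell_J\le3^N\ell_0=12\cdot3^N\log(100n\Gamma).\qquad\square$$

### 4.2. The lower bound is attained

In Sections 4.2 and 4.3 we take $\psi=\psi_{LQ}$ and $\tau\ge1$.

For a general problem, fix a strictly complementary optimal pair $(x^*,s^*)$. Let $\mathcal B$ and $\mathcal N$ be the supports of $x^*$ and $s^*$. Set $(p_i,q_i)=(x_i,s_i)$ on $\mathcal B$ and $(p_i,q_i)=(s_i,x_i)$ on $\mathcal N$. Put $p^*=x^*+s^*>0$. From $(x-x^*)^T(s-s^*)=0$ we get

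$$x^Ts=(p^*)^Tq. \tag{13}$$

Call the problem *nondegenerate* if its primal and dual optimal solutions are unique. The columns of $A$ indexed by $\mathcal B$ then form a basis, so all feasible pairs satisfy $p=p^*+Mq$ for some matrix $M$. Fix $\kappa_0>0$ with $|M_{ij}|\le\kappa_0p_i^*p_j^*$ for all $i,j$. By (13),

$$|p_i/p_i^*-1|\le\kappa_0\,x^Ts. \tag{14}$$

**Theorem 4.3.** *Let $\psi=\psi_{LQ}$, $\tau\ge1$, and let the problem be nondegenerate. Suppose that, just after an update of $\mu$,*

$$\kappa_0\,x^Ts\le\frac1{1000n},\qquad w\ge2\cdot\mathbf 1 .$$

*Put $W_0=\max_iw_i$. The outer iteration can be completed admissibly, with step sizes in $(0,1)$,*

(i) *in at most $n$ inner iterations, and also*

(ii) *in $O(\log n+\log\log(2W_0))$ inner iterations.*

*Proof.* Both step rules below keep $w\ge\frac34\mathbf 1$. By Lemma 3.5 they are admissible, and the gap never exceeds its initial value.

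Along a step with $\alpha\le1$, the gap $\mu\sum_i(w_i-\alpha h(w_i))$ at most doubles, because $h(w_i)\ge-\frac12$. As long as the new point is feasible, (14) therefore gives

$$|u_i|\le\gamma:=5\kappa_0\,x^Ts\le\frac1{200n}.$$

Put $\eta=1/(4\sqrt n)$. By Lemma 3.4(a), the inner loop ends at the latest when $\|w-\mathbf 1\|_\infty\le\eta$.

(i) We maintain $w\ge(1-\eta)\mathbf 1$. Let $T=\{i:w_i>1+\eta\}$, which is nonempty while $\Psi>\tau$. The rule is to *take the least $\alpha$ for which $w_i^+=1$ for some $i\in T$.*

Let $\bar\alpha$ be the largest feasible step size not exceeding $0.8$. By (6), the products with $i\notin T$ stay positive on $[0,\bar\alpha]$. If $\bar\alpha<0.8$, a product with $i\in T$ must therefore vanish at $\bar\alpha$. If $\bar\alpha=0.8$, then (6) gives $w_i^+<1$ for $i\in T$ at this step size. So the required $\alpha$ exists, is smaller than $\bar\alpha$, and is strictly feasible.

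For an index that reaches 1, equation (6) gives

$$1-\alpha(1+u_i)\bar h_i=\frac{u_i^2w_i}{w_i-1}\le\gamma^2(1+1/\eta)\le0.01 .$$

Hence $0.4\le\alpha\le0.8$. For $i\notin T$ it follows that

$$|w_i^+-1|\le0.7\eta+2\gamma^2\le\eta .$$

For $i\in T$ we have $w_i^+\ge1$. Thus $T$ loses an index at every step and gains none.

(ii) Let $W=\max_iw_i$. While $W\ge16$, take $\alpha=(1-2\gamma)/a$. Write (5) as

$$w_i^+=(1+u_i)\big((1-a\alpha-u_i)w_i+a\alpha\,g(w_i)\big).$$

This shows that no product vanishes along the step. At its end, Lemma 3.4(b) gives $\frac34\le w_i^+\le4\gamma w_i+g(w_i)$.

Put $\zeta=40\kappa_0n\mu$, so that $\zeta W_0\le1/25$. Then

$$W^+\le\tfrac12\zeta W^2+\sqrt W\le\max\{\zeta W^2,\ W^{3/4}\}.$$

So $W$ decreases, and each step satisfies $\zeta W^+\le(\zeta W)^2$ or $\log W^+\le\frac34\log W$. After $j$ steps of the first kind, $W\le25^{1-2^j}W_0$. Hence each kind occurs $O(\log\log(2W_0))$ times.

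Once $W<16$, take $\alpha=\frac12$. By (6) the step is strictly feasible and keeps $w\ge\frac34\mathbf 1$. It also satisfies

$$\|w^+-\mathbf 1\|_\infty\le0.36\|w-\mathbf 1\|_\infty+\eta/10 .$$

So $O(\log n)$ further steps suffice. □

**Corollary 4.4.** *Let $\psi=\psi_{LQ}$, $\tau\ge1$ and $\Gamma=(2\tau+2)^2$. Let $N^*(\epsilon)$ be the least number of inner iterations of an admissible run on $(P_n)$. Then*

$$N^*(\epsilon)=n\qquad\text{whenever}\qquad\log(n/\epsilon)\ge12\cdot3^n\log(100n\Gamma).$$

*If $\tau=O(n)$ and $n$ is large, then $N^*(\epsilon)=\Theta(\min\{n,\log\log\frac1\epsilon\})$ uniformly for $\epsilon\le2^{-n}$.*

*Proof.* For $(P_n)$ we may take $\kappa_0=2\delta$. After the single update to $\mu=\epsilon/(2n)$, the point $x=s=\mathbf 1$ satisfies the hypotheses of Theorem 4.3 with $W_0=2n/\epsilon$. Combine that theorem with Theorem 4.2. For the second claim, note that $\log n=O(\log\log\frac1\epsilon)$ and $\log\log(100n\Gamma)=o(\log n)$. □

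### 4.3. A bound independent of the accuracy for every problem

We now drop nondegeneracy. For a positive diagonal matrix $H$, let $P_H=A^T(AHA^T)^{-1}AH$. We use the theorem of Stewart [13] and Todd [14] that

$$\bar\chi_A=\sup_H\|P_H\|<\infty .$$

Let $C_0$ be a sufficiently large absolute constant, and fix any

$$\kappa\ge\max\{C_0,\ 8n,\ 1+2\bar\chi_A,\ 1/\min_ip_i^*\}.$$

Let $\mathcal L$ be the space $\ker A\times\operatorname{im}A^T$, written in the coordinates $(p,q)$. Every $(p',q')\in\mathcal L$ satisfies $p'^Tq'=0$. The next lemma states standard properties of $\bar\chi_A$ (compare [16]).

**Lemma 4.5.**

(a) *Let $D$ be diagonal with entries at least 1. For every $f$ there is a unique $(p',q')\in\mathcal L$ with $p'+Dq'=f$, and $\|p'\|\le\kappa\|f\|$.*

(b) *For every feasible $(p,q)$ and every index set $S$, there is $(p',q')\in\mathcal L$ with $q'_S=q_S$ and $\|p'\|,\|q'\|\le\kappa\|q_S\|$.*

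*Proof.* (a) Let $H$ equal $D$ on $\mathcal B$ and $D^{-1}$ on $\mathcal N$. The equation reads $\Delta x+H\Delta s=\tilde f$, where $\tilde f=f_{\mathcal B}+D^{-1}f_{\mathcal N}$. Its solution is $\Delta x=(I-P_H^T)\tilde f$ and $\Delta s=P_HH^{-1}\tilde f$. Both $\tilde f$ and $H^{-1}\tilde f$ have norm at most $\|f\|$.

(b) The weighted least squares projections onto $\operatorname{im}A^T$ and $\ker A$ have the forms $P_H$ and $I-P_H^T$. Their norms are at most $1+\bar\chi_A$.

Let $z$ lie in one of these spaces, and let $Q$ be an index set. Project $z_Q$ with weight 1 on $Q$ and a weight tending to 0 elsewhere. Any limit point agrees with $z$ on $Q$ and has norm at most $(1+\bar\chi_A)\|z_Q\|$. Apply this to $x-x^*$ with $Q=S\cap\mathcal N$, and to $s-s^*$ with $Q=S\cap\mathcal B$. □

**Theorem 4.6.** *Let $\psi=\psi_{LQ}$ and $\tau\ge1$. For every problem as in Section 2.1 and every $\epsilon\in(0,1]$, there is an admissible run with one outer iteration, step sizes in $(0,1)$, and*

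$$N=O(n^2\log\kappa+n\log^2\kappa).$$

*Proof.* Update to $\mu=\min\{\epsilon/(2n),\kappa^{-100}\}$, and put $\Lambda=\kappa^{56}$. The run ends as soon as $\Psi\le\tau$. All steps below keep $w\ge\frac34\mathbf 1$, so Lemma 3.5 applies.

**Step 1. Approaching the optimal set.** This step follows the analysis of short affine scaling steps by Monteiro, Adler and Resende [9]. Put

$$L=38\log\kappa,\qquad \beta=\frac1{12nL},\qquad \nu_k=\frac{(1-\beta)^k}{\mu}.$$

Take steps of size $\alpha=\beta/a$ until $(1-\beta)^k\le\kappa^{-38}$. There are at most $2L/\beta=O(n\log^2\kappa)$ of them, and $\nu_k\ge\kappa^{62}/2$ throughout.

We claim that $\|w/\nu_k-\mathbf 1\|_\infty\le3kn\beta^2$ after $k$ steps. This bound is at most $\frac12$. By (3),

$$w^+=(1-\beta)w+\beta g(w)+\alpha^2\Delta x\Delta s/\mu .$$

If the claim holds for $k$, then $0\le g(w_i)\le\sqrt{w_i}\le\beta\nu_k$. Orthogonality of $\Delta x$ and $\Delta s$ gives

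$$|\Delta x_i\Delta s_i|/\mu\le\tfrac12\|\psi'(v)\|^2\le\tfrac34a^2n\nu_k .$$

So the last two terms in $w_i^+$ contribute at most $2n\beta^2\nu_k$ in absolute value, which proves the claim for $k+1$. The same estimates keep the products positive along the step.

Let $(p^1,q^1)$ be the point reached. Its gap is at most $\kappa^{-37}$. Its entries $w_i$ exceed $\Lambda$ and differ by a factor of at most 3. By (13), $p_i^*q_i^1\le3np_i^1q_i^1$, so $p_i^1\ge2\kappa^{-2}$.

From now on the gap stays at most $\kappa^{-37}$, by Lemma 3.5. Equation (13) and the identity $(x-\mathbf 1)^T(s-\mathbf 1)=0$ then give

$$\|q\|\le\kappa^{-36},\qquad p_i\le2n\le\kappa. \tag{15}$$

**Step 2. Estimates for the direction.** Consider this or a later iterate, with $w\ge\frac34\mathbf 1$ and

$$p_i\ge\kappa^{-23}\quad\text{for all }i. \tag{16}$$

The matrix $D=\operatorname{diag}(p/q)$ has entries at least 1. For a vector $r$, let $(\Delta p,\Delta q)\in\mathcal L$ solve $q\Delta p+p\Delta q=\mu r$, that is, $\Delta p+D\Delta q=pr/w$. Put $\pi[r]=\Delta p/p$. This is linear in $r$, and orthogonality gives

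$$\|v\,\pi[r]\|\le\|r/v\|. \tag{17}$$

The search direction has $u=\alpha\pi$, where $\pi=\pi[-h(w)]=-a\pi[w]+a\pi[g(w)]$.

By Lemma 4.5(b) there is $(p',q)\in\mathcal L$ with $\|p'\|\le\kappa\|q\|$. For $r=w$ we have $(\Delta p-p')+D(\Delta q-q)=-p'$. Lemma 4.5(a) then gives $\|\Delta p\|\le\kappa^3\|q\|$. Using (15)–(17) and Lemma 3.4(b), we get

$$\|\pi[w]\|\le\kappa^{-10},\qquad \|av\,\pi[g(w)]\|\le2\sqrt n. \tag{18}$$

Now suppose that the indices split into a set $S$ with $w_i\le2$ and a nonempty set $T$ with $w_i>\Lambda$. Then $\|q_S\|\le\mu\kappa^{24}$, and $1\le D_{ii}\le\kappa^{-54}/\mu$ on $T$. Take $(p',q')$ from Lemma 4.5(b) for $S$. For $r=w_S$,

$$(\Delta p-p')+D(\Delta q-q')=-p'-Dq'_T .$$

Hence $\|\Delta p\|\le3\kappa^{-28}$ and $\|\pi[w_S]\|\le3\kappa^{-5}$.

For $r=g(w)_T$, the entries of $pr/w$ are at most $\kappa/\sqrt\Lambda$. Lemma 4.5(a) gives $\|\pi[g(w)_T]\|\le\kappa^{-2}$. Since $-h(w)_T=-aw+aw_S+ag(w)_T$, we conclude that

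$$\|\pi[-h(w)_T]\|\le\kappa^{-1}. \tag{19}$$

**Step 3. Condition (16) persists.** We show that (16) holds during the first $\kappa^3$ steps after $(p^1,q^1)$, provided that they keep $w\ge\frac34\mathbf 1$. Assume that it held at all earlier iterates of this phase.

Let $T_0=\{i:w_i>\kappa^{20}\}$ at the current iterate, and let $S_0$ be its complement. By Lemma 3.5, each $i\in T_0$ also had $w_i>\kappa^{20}$ earlier. By (15) and (18), each step changed $p_i$ by at most $\kappa^{-8}$. So $|p_i-p_i^1|\le\kappa^{-5}$, which gives (16) on $T_0$.

By Lemma 4.5(b), the affine space $(p^1,q^1)+\mathcal L$ contains a point $(\bar p,0)$ with $\|\bar p-p^1\|\le\kappa^{-35}$. In particular $\bar p_i\ge\kappa^{-2}$. Use Lemma 4.5(a) to find $(p',q')\in\mathcal L$ with

$$p_i'+q_i'=p_i-\bar p_i+q_i\quad(i\in T_0),\qquad p_i'+\frac{\bar p_i}{q_i}q_i'=0\quad(i\in S_0).$$

The right-hand side has norm at most $\kappa^{-4}$, so $\|p'\|\le\kappa^{-3}$. Put $\hat p=\bar p+p'$. On $S_0$ we have

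$$\hat p_i\ge\tfrac34\kappa^{-2},\qquad \tfrac34q_i\le q_i-q_i'\le\tfrac54q_i .$$

The vector $(p-\hat p,q-q')$ lies in $\mathcal L$, so the products $(p_i-\hat p_i)(q_i-q_i')$ sum to zero. They are nonpositive on $T_0$. Therefore

$$\tfrac9{16}\kappa^{-2}\sum_{i\in S_0}q_i\le\sum_{i\in S_0}\hat p_i(q_i-q_i')\le\sum_{i\in S_0}p_i(q_i-q_i')\le\tfrac54n\kappa^{20}\mu .$$

Since $p_iq_i\ge\frac34\mu$, this gives (16) on $S_0$.

**Step 4. Short steps.** A short step has size $\alpha_0=10^{-5}/n$. Put $E=\sum_i\max\{1-w_i,0\}$. We maintain $E\le\frac14$, which implies $w\ge\frac34\mathbf 1$.

By (18), a short step has $|u_i|\le0.01$ and $\sum_{w_i<2}\pi_i^2w_i\le9n$. By (6), an index with $w_i\ge2$ has $w_i^+>1$. Equation (6) also gives

$$E^+\le(1-\alpha_0)E+10^{-4}\alpha_0,\qquad \max\{w_i^+-1,0\}\le(1-\alpha_0)\max\{w_i-1,0\}. \tag{20}$$

These inequalities hold for all smaller step sizes as well. So the step is strictly feasible and preserves $E\le\frac14$.

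Let $T=\{i:w_i>\Lambda\}$, with complement $S$. By Lemma 3.5, $T$ never gains an index. A *block* consists of

$$K=\lceil\alpha_0^{-1}\log(10^4n\Lambda)\rceil=O(n\log\kappa)$$

short steps. If $T$ does not change during a block, then (20) shows that at its end

$$\sum_{i\in S}|w_i-1|\le10^{-3}. \tag{21}$$

If moreover $T$ is empty, then $\Psi\le1$ and the run has ended.

**Step 5. Long steps.** After a block during which $T$ was nonempty and unchanged, take the least $\alpha$ for which $w_i^+=\Lambda$ for some $i\in T$.

By (17) and (21), $\|\pi[-h(w)_S]\|\le3\cdot10^{-3}$. With (19) this gives $\|\pi\|\le0.01$. At $\alpha=0.8$, equation (6) gives $w_i^+<1$ on $T$. So the required $\alpha$ exists and is smaller than $0.8$. Along the step, (6) also gives

$$\sum_{i\in S}|w_i^+-1|\le10^{-3}+2\cdot10^{-4}.$$

The step is therefore strictly feasible, preserves $E\le\frac14$, and removes an index from $T$.

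**Step 6. Counting.** Repeat blocks, each followed by a long step when Step 5 applies. Every such round that starts with $T\neq\emptyset$ reduces $|T|$. A block that starts with $T=\emptyset$ ends the run. So at most $(n+1)(K+1)=O(n^2\log\kappa)$ steps follow Step 1. This number is below $\kappa^3$ when $C_0$ is large, as Step 3 requires. □

These step sizes are computed from the iterates, the directions and $\kappa$. The partition $(\mathcal B,\mathcal N)$ is used only in the proof.

### 4.4. The kernels without the factor $2-\xi$

**Theorem 4.7.** *Let $\psi=\psi_\rho$ be given by (1), let $\tau>0$, and let $\Gamma$ satisfy (4). On every problem as in Section 2.1, every run with step sizes in $(0,1]$ has*

$$N\ge\log_2\frac{\log(n/\epsilon)}{4\log(e^{2\rho}n\Gamma)} .$$

*Proof.* By (3) and orthogonality,

$$\|v^+\|^2=(1-\alpha)\|v\|^2+\alpha\sum_iv_ie^{\rho(1/v_i-1)}\ge(1-\alpha)\|v\|^2+\alpha e^{-\rho}\|v\| .$$

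So $Y=\max\{1,e^\rho\|v\|\}$ satisfies $Y\le(Y^+)^2$.

Put $C=e^{2\rho}n\Gamma$. The $j$-th outer iteration of Lemma 3.3 starts with $Y^2\ge\mu_{j-1}/(\Gamma\mu_j)$ and ends with $Y^2\le C$. Hence

$$\mu_{j-1}/\mu_j\le\Gamma C^{2^{K_j}}\le C^{2\cdot2^{K_j}}.$$

Since $\sum_j2^{K_j}\le2^N$, we get $n/\epsilon<\Gamma^2/\mu_J\le C^{4\cdot2^N}$. □

The restriction $\alpha\le1$ is part of this comparison, because multiplying a kernel by a constant rescales the step size. Theorems 4.3 and 4.6 remove a large product by a step of size close to $1/a$. For the kernels (1) we have $1/a=1$. The factor $2-\xi$ moves this value to $e/(e+1)$, inside the permitted range.

## 5. Conclusion

For every eligible kernel and every threshold, we have constructed a problem on which admissible runs need at least $\min\{n,\log_3\log(n/\epsilon)-C\}$ inner iterations, with $C$ independent of $\epsilon$. For the Li–Qian kernel with $\tau\ge1$, the limiting value $n$ is exact. With this kernel, a deep update and suitable step sizes remove the accuracy from the iteration bound on every problem that has the all-one starting point.

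These results concern the dependence on $\epsilon$. They do not improve the bounds for an update parameter bounded away from 1. We do not know whether $O(n)$ inner iterations suffice near a degenerate optimum, or whether the bound in Theorem 4.6 can be made to depend on $A$ alone.
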